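\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{\textbf{The Exact Condition for Logarithmic Regret in\\ Online Linear Programming with Batching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

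\begin{document}
\maketitle

\begin{abstract}
In Online Linear Programming (OLP) with batching, $n$ orders arrive in $K$ batches and each decision may wait until its batch ends. Xu, Glynn and Ye proved $O(\log K)$ regret, uniformly in $n$, when the population dual has a positive minimizer with a positive definite Hessian. We find the condition that should replace this assumption. Suppose rewards have a bounded conditional density and accepted demand has a nonsingular covariance. Then the regret is $\Theta(\log K)$ uniformly in $n$ if and only if (G) the dual grows quadratically away from its set of minimizers, and (F) this set is the intersection of an affine subspace with the nonnegative orthant. When both hold, a re-solving algorithm with price floors attains the rate without knowing the distribution. When either fails, the worst regret over $n$ is $\Omega(K)$, even for a known distribution. Under (G) alone we determine the optimal regret jointly in $n$ and $K$. Its order is $\log K$, $\min\{K,\log n\}$ or $\log n\cdot\log(1+K/\log n)$, according to how the optimal prices sit in the orthant. The case $K=n$ decides which degenerate network revenue management instances have regret $\log n$ and which have regret $\log^2 n$.
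\end{abstract}

\section{Introduction}
A decision maker who sees all orders in advance can allocate limited resources by solving one Linear Program (LP). In Online Linear Programming (OLP), the orders are seen one at a time, and each is accepted or rejected on arrival. The expected loss relative to the offline LP is the regret. For $n$ i.i.d. orders with continuous rewards, it has order $\log n$ under standard regularity assumptions \citep{LY,Bray}.

\citet{XGY} ask what is gained when customers can wait. They split the orders into $K$ batches of size $B=n/K$ and allow each decision to be postponed within its batch. They obtain $O(\log K)$ regret whatever the value of $n$, and a matching lower bound for one resource. Besides a bounded reward density, they assume that every optimal price is positive and that the population dual has a continuous, positive definite Hessian near its minimizer. For an unknown distribution they also require the consumption vectors to lie on linearly independent rays.

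The first two requirements exclude natural instances. If capacity is set equal to the mean demand of the customer classes to be served, the optimal price is often not unique. Without batching, this degeneracy is known to cost at most one extra logarithm in network revenue management \citep{JMZ}, so one might expect $\log^2K$ to replace $\log K$. We show that the cost is much higher. We address two questions: (1) For exactly which instances is the regret $O(\log K)$ uniformly in $n$? (2) What is the regret of the other instances?

\subsection{Main Contributions}
Let $P^*$ be the set of optimal population prices. Condition (G) says that the population dual grows at least quadratically with the distance to $P^*$. Condition (F) says that $P^*$ contains every nonnegative point of its affine hull. We keep the bounded density assumption, and we assume that the accepted demand for the binding resources has a nonsingular covariance. Both hold in the setting of \citet{XGY}.

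Our first result answers question (1): conditions (G) and (F) together are necessary and sufficient. They allow zero prices, multiple optimal prices, and a singular or nonexistent Hessian. The upper bound is attained by an algorithm that does not know the distribution, needs no linear independence, delays only the first and last batches, and changes its price $O(\log K)$ times. If either condition fails, the worst regret over $n$ is $\Omega(K)$. Thus no instance has a horizon-free rate strictly between $\log K$ and $K$.

Our second result answers question (2) under (G). We prove that $P^*$ is then a polytope. We say that it has \emph{nested supports} if the support of one vertex is contained in the support of another. Table~\ref{tab} gives the rates, which hold for any number of resources.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Instance & Optimal regret & Supremum over $n$ & $K=n$\\
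\midrule
(G) and (F) & $\Theta(\log K)$ & $\Theta(\log K)$ & $\Theta(\log n)$\\
(G), not (F), no nested supports & $\Theta(\min\{K,\log n\})$ & $\Theta(K)$ & $\Theta(\log n)$\\
(G), nested supports & $\Theta\big(\log n\cdot\log(1+\frac{K}{\log n})\big)$ & $\Theta(K)$ & $\Theta(\log^2n)$\\
not (G) & & $\Omega(K)$ & \\
\bottomrule
\end{tabular}
\caption{Regret of the optimal policy for a known distribution.}\label{tab}
\end{table}

The first two rows have the same order of regret without batching. With batching they differ exponentially. The condition for batching to be effective therefore cannot be read off from the unbatched rates.

\subsection{Related works}
The closest work is \citet{XGY}, whose model we use. Delay has also been studied for finitely many order types. \citet{XMX} show that the regret then decays exponentially in the permitted delay, and \citet{BF} point out the value of delaying the final orders. With continuous rewards, moving a price has a quadratic cost, and this cost drives all of our rates.

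Several papers relax non-degeneracy without batching. \citet{BKK} obtain $O(\log^2n)$ regret for multisecretary problems with gaps in the support. \citet{JMZ} obtain the same bound for finitely many consumption vectors, and $O(\log n)$ under a growth condition imposed at every capacity. \citet{CW} and \citet{Zb} prove $O(\log^2n)$ bounds for wider classes of consumption distributions, and polynomial bounds when little mass lies near the acceptance threshold. \citet{Za} uses Bellman certificates to prove an $\Omega(\log^2n)$ bound for a multisecretary problem with two separated uniform components. This is one instance of the last entry in the third row of Table~\ref{tab}. To our knowledge, no earlier work characterizes when the second logarithm is needed, or treats batching with continuous rewards and multiple optimal prices.

Our proofs use several known ideas. Doubling and halving schedules appear in \citet{AWY} and \citet{JK}. A safety margin of order $\sqrt{T\log T}$, with $T$ orders remaining, is used by \citet{BKK} and \citet{JMZ}. The expansion of a sample optimum as a minimum over the population solution set is classical \citep{Sh}, and so is the use of martingale multipliers in stochastic programming \citep{RW}. The price floors, the choices of martingale and the necessity argument are new, as far as we know.

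Section~\ref{sec:pre} sets up the model and the two conditions. Section~\ref{sec:main} states the lower bounds and the algorithms, and Section~\ref{sec:proofs} proves the theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}
Order $j$ has reward $r_j$ and consumption $a_j\in\R^m$. Write $\Delta_j(p)=r_j-a_j^Tp$. With total resource $b_0$, the optimal offline reward is
\begin{equation}\label{eq:off}
R_n^*=\max\Big\{\sum_{j=1}^nr_jx_j:\sum_{j=1}^na_jx_j\le b_0,\ x\in[0,1]^n\Big\}=\min_{p\ge0}\Big\{b_0^Tp+\sum_{j=1}^n\Delta_j(p)^+\Big\}.
\end{equation}
We write $p(i)$ for the $i$th entry of $p$, $e$ for the all-ones vector and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line. They depend on the instance and never on $n$ or $K$.

\begin{assumption}\label{a1}
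(a) The pairs $(r_j,a_j)$ are i.i.d., $0\le r_1\le\bar r$, and every entry of $a_1$ lies in $\{0\}\cup[\underline a,\bar a]$, where $\underline a>0$. (b) $b_0=nd_0$ with $d_0>0$. (c) Given $a_1$, the reward $r_1$ has a density bounded by $\beta$.
\end{assumption}

Fix $M\ge2\bar r/\underline a$ and let $\cB=[0,M]^m$. Raising an entry of a nonnegative price beyond $M/2$ changes no $\Delta_j(p)^+$, so dual problems may be restricted to $\cB$. Define
\[
g(p)=d_0^Tp+\E[\Delta_1(p)^+],\qquad g^*=\min_{p\ge0}g(p),\qquad \phi=g-g^*,\qquad P^*=\arg\min_{p\ge0}g(p).
\]
The function $g$ is convex on $\R^m$, with Lipschitz gradient $\nabla g(p)=d_0-\E[a_1\one\{\Delta_1(p)>0\}]$, and $P^*\subseteq[0,M/2]^m$. Let $D(p)=\dist(p,P^*)$. Let $\cA$ be the affine hull of $P^*$, and let $\Pi$ be the orthogonal projection onto the linear subspace parallel to $\cA$. Put
\[
h(w)=\min_{q\in P^*}q^Tw,
\]
and let $Q(w)$ be a measurable choice of minimizer.

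Fix $p^\circ$ in the relative interior of $P^*$. The fluid decision is $\bar x_j=\one\{\Delta_j(p^\circ)>0\}$, and the fluid slack is $s=\nabla g(p^\circ)\ge0$. Resource $i$ is \emph{binding} if $s(i)=0$. Define
\[
\xi_j=d_0-s-a_j\bar x_j,\qquad W_t=\sum_{j\le t}\xi_j,\qquad \ell_j(p)=\Delta_j(p)^+-\Delta_j(p)\bar x_j+s^Tp .
\]
Then $\E\xi_j=0$, $\ell_j\ge0$ on $\R^m_+$, and
\begin{equation}\label{eq:id}
d_0^Tp+\Delta_j(p)^+=r_j\bar x_j+\xi_j^Tp+\ell_j(p).
\end{equation}
Write $[t]=\{1,\dots,t\}$. For a set $J$ of orders, let $\cL_J=\sum_{j\in J}\ell_j$ and
\[
Y_J=|J|^{-1/2}\sup_{p\in\R^m}\Big|\sum_{j\in J}\big(d_0-a_j\one\{\Delta_j(p)>0\}-\nabla g(p)\big)\Big|.
\]
Finally, let $\hat g_t(p)=d_0^Tp+t^{-1}\sum_{j\le t}\Delta_j(p)^+$ and $Z_t=Y_{[t]}/\sqrt t$.

\begin{lem}\label{lem:basic}
Under Assumption~\ref{a1}:
\begin{enumerate}
\item[(a)] $s^Tq=0$ on $P^*$. Almost surely, $\Delta_j(q)^+=\Delta_j(q)\bar x_j$ and $\ell_j(q)=0$ for all $q\in P^*$. Hence $\E[r_1\bar x_1]=g^*$ and $\E\ell_1=\phi$.
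\item[(b)] $\E\sup\{\ell_1(p):s^Tp=0,\ D(p)\le\delta\}\le C\delta^2$ for all $\delta\ge0$.
\item[(c)] Each moment of $Y_J$ is bounded uniformly in $J$, and $|\sum_{j\in J}\xi_j|\le Y_J\sqrt{|J|}$. On $\R^m$, the function $\hat g_t-g$ is $Z_t$-Lipschitz and $\cL_J-|J|\phi$ is $2Y_J\sqrt{|J|}$-Lipschitz.
\item[(d)] There are $\varepsilon_n\to0$ in probability such that $|\cL_{[n]}-n\phi|\le n\phi/2+\varepsilon_n\sqrt n\,D$ on $\cB$.
\end{enumerate}
\end{lem}

A lower bound requires that some resource has value and that demand is random.

\begin{assumption}\label{a2}
$P^*\ne\{0\}$, and the covariance matrix $\Sigma$ of the binding entries of $a_1\bar x_1$ is nonsingular.
\end{assumption}

The two conditions of this paper are the following.
\begin{enumerate}
\item[\textbf{(G)}] (Growth) There is $\mu>0$ such that $\phi(p)\ge\mu D(p)^2$ for all $p\in\cB$.
\item[\textbf{(F)}] (Fullness) $P^*=\cA\cap\R^m_+$.
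\end{enumerate}
Both concern the single budget $d_0$. A unique optimal price satisfies (F). The assumptions of \citet{XGY} imply (G), (F) and Assumption~\ref{a2}; see the end of the appendix.

We use the bound of \citet{Hof}: for each matrix $H$ there is $C$ such that, for all $y$ and all $b$ with $\{z:Hz\le b\}\neq\emptyset$, the distance from $y$ to this set is at most $C|(Hy-b)^+|$. Let
\[
\cZ=\{\sigma\in\R^m_+:h(\sigma)=0\}
\]
be the set of leftovers that are worthless at some optimal price.

\begin{lem}\label{lem:geo}
Under Assumption~\ref{a1}:
\begin{enumerate}
\item[(a)] If (G) holds, $P^*$ is a polytope.
\item[(b)] If (F) fails, there are $p^\dagger\in\cA\cap\R^m_+$ and an open ball $O$ such that $h(w)-w^Tp^\dagger\ge c$ on $O$.
\item[(c)] Let (F) hold and $p\ge0$. Then $D(p)\le C\dist(p,\cA)$. If $0\le f\le p$ and $P^*$ has a point that is at least $f$, there is $q\in P^*$ with $q\ge f$ and $|q-p|\le CD(p)$. If $\sigma\in\cZ$, there is $q\in P^*$ with $\sigma^Tq\le\sigma^Tp$ and $|q-p|\le CD(p)$.
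\end{enumerate}
\end{lem}

Under (G), let $V$ be the vertex set of $P^*$. The supports are \emph{nested} if $\supp q'\subseteq\supp q$ for two distinct $q,q'\in V$. In that case $q+\theta(q-q')\ge0$ for small $\theta>0$. This point is outside $P^*$ because $q$ is a vertex, so (F) fails.

\section{Online Linear Programming with Batching}\label{sec:main}
Let $n=KB$ with $K\ge2$. Let $\mathcal F_k$ be generated by the first $kB$ orders and any independent randomness of the policy. A feasible policy $\pi$ chooses $x_j^\pi\in\{0,1\}$, measurable with respect to $\mathcal F_k$ for $j$ in batch $k$, subject to $\sum_ja_jx_j^\pi\le b_0$. Put
\[
R_n(\pi)=\sum_{j=1}^nr_jx_j^\pi,\quad \reg=R_n^*-R_n(\pi)\ge0,\quad Regret_n(\pi)=\E[\reg],\quad \cR(n,K)=\inf_\pi Regret_n(\pi).
\]
The infimum includes policies that know the distribution and delay every batch.

\subsection{Regret Lower Bounds}
We first show that both conditions are necessary.

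\begin{thm}\label{thm:nec}
Under Assumptions~\ref{a1} and~\ref{a2}, if (G) or (F) fails, then for every $K\ge2$,
\[
\limsup_{B\to\infty}\cR(KB,K)\ge cK-C.
\]
\end{thm}

To see why (F) matters, let $a_1=1$ and $d_0=1/2$, and let $r_1$ be uniform on $[0,1]\cup[2,3]$. Then $P^*=[1,2]$. The number of high orders misses the capacity by about $\sqrt n$, and the sign of the miss decides whether the offline price is near $1$ or near $2$. For fixed $K$, the last batch can still reverse this sign, so an early correction risks a constant loss per order. The last batch must therefore absorb the whole fluctuation, at a cost of order $(\sqrt n)^2/B=K$. Under (F), the part of a fluctuation that is unsafe to correct can instead be left unused, in resources that have price zero.

When $K$ exceeds $\log n$, the sign becomes predictable before the last batch. The next theorem accounts for this.

\begin{thm}\label{thm:lb}
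Under Assumptions~\ref{a1} and~\ref{a2} and condition (G), there is $\underline K$ such that the following hold for all $K>\underline K$ and all $B$.
\begin{enumerate}
\item[(a)] $\cR(n,K)\ge c\log K$.
\item[(b)] If (F) fails, $\cR(n,K)\ge c\min\{K,\log n\}$.
\item[(c)] If the supports are nested, $\cR(n,K)\ge c\log n\cdot\log(1+K/\log n)$.
\end{enumerate}
\end{thm}

\subsection{Algorithms for OLP with Batching}
Both algorithms group the first $K-1$ batches into $I=\lceil\log_2K\rceil$ epochs. Let $K_1=K$, $K_{i+1}=\lceil K_i/2\rceil$ and $T_i=K_iB$, so that $T_{I+1}=B$. Epoch $i$ is the set $J_i=\{j:n-T_i<j\le n-T_{i+1}\}$. Its size $N_i$ lies in $[T_i/3,T_i/2]$.

To \emph{apply} a price $p$ to order $j$ means to record the tentative decision $x_j=\one\{\Delta_j(p)>0\}$, and to accept the order if $x_j=1$ and the remaining resources suffice. Both algorithms delay the last batch. They solve its LP with the remaining resources and round a basic optimal solution down.

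\subsubsection{Unknown Distribution under the Exact Condition}
An empirical dual solution tends to lie near the relative boundary of $P^*$, where it can make the unsafe corrections described above. Under (F), this boundary consists of prices at which some entry drops to zero. A floor on each price therefore keeps the algorithm away from it. From the first $t$ orders, compute
\begin{align*}
f_t(i)&=\frac1m\Big(\max\big\{p(i):p\in\cB,\ \hat g_t(p)\le\min_{\cB}\hat g_t+t^{-1/4}\big\}-t^{-1/16}\Big)^+,\qquad 1\le i\le m,\\
\hat p_t&\in\arg\min\{\hat g_t(p):p\in\cB,\ p\ge f_t\}.
\end{align*}

\begin{algorithm}[H]
\caption{Re-solving with price floors ($\pi_1$)}\label{alg1}
\begin{algorithmic}[1]
\State Delay the first batch and apply $\hat p_B$ to it.
\For{$t=B,2B,4B,\dots$ with $t<N_1$} apply $\hat p_t$ to the orders $t<j\le\min\{2t,N_1\}$.\EndFor
\For{$i=2,\dots,I$} set $w_i=\sum_{j\le n-T_i}(d_0-a_jx_j)$, and apply to $J_i$ the price
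\[
p_i\in\arg\min\big\{\hat g_{N_1}(p)+w_i^Tp/N_i:\ p\in\tfrac12(\hat p_{N_1}+\cB)\big\}.
\]
\EndFor
\State Solve the last batch offline.
\end{algorithmic}
\end{algorithm}

Every optimization step is an LP. The only information about the distribution that is used is the bound $M$.

\begin{thm}\label{thm:ub1}
Under Assumption~\ref{a1} and conditions (G) and (F), $Regret_n(\pi_1)\le C\log K$ for all $K\ge2$ and all $B$.
\end{thm}

\subsubsection{Known Distribution under Growth Alone}
Algorithm~\ref{alg2} tracks the uncorrected fluctuation $w_i$ and corrects a part $u_i$ of it in epoch $i$. For a large constant $\gamma$, define
\[
\delta_i=\gamma\sqrt{T_i\log n},\qquad q_i\in\arg\min_{q\in V}q^Tw_i,\qquad V_i=\{q\in V:(q-q_i)^Tw_i\le\delta_i\}.
\]
The set $V_i$ holds the vertices that may still be selected in hindsight. Let $z_q$ be the indicator vector of the zero entries of $q$. If the supports are not nested, there is $\alpha>0$ with
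\begin{equation}\label{eq:alpha}
\alpha|q'-q|\le(q'-q)^Tz_q\le1/\alpha\qquad\text{for all distinct }q,q'\in V.
\end{equation}
In this case a reserve along $z_q$ is free at the price $q$, and it keeps the other vertices from being selected.

\begin{algorithm}[H]
\caption{Partial correction ($\pi_2$)}\label{alg2}
\begin{algorithmic}[1]
\State Set $w_1=0$.
\For{$i=1,\dots,I$}
\If{$T_i>n/\log n$} $u_i=0$.
\ElsIf{a vertex $q$ has been locked} $u_i=\zeta_{i-1}+\alpha^{-1}|\zeta_{i-1}|z_q$.
\ElsIf{the supports are not nested and $V_i=\{q\}$} lock $q$ and set $u_i=w_i-\alpha\delta_iz_q$.
\Else\ let $u_i$ be the point nearest to $w_i$ among the solutions $u$ of
\begin{equation}\label{eq:safe}
0\le(q-q_i)^Tu\le\big((q-q_i)^Tw_i-\delta_i\big)^+\qquad\forall q\in V.
\end{equation}
\EndIf
\State Apply $p_i\in\arg\min_{p\in\cB}\{g(p)+u_i^Tp/N_i\}$ to $J_i$.
\State Set $\zeta_i=\sum_{j\in J_i}(d_0-a_jx_j-\nabla g(p_i))$ and $w_{i+1}=w_i-u_i+\zeta_i$.
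\EndFor
\State Solve the last batch offline.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ub2}
Under Assumptions~\ref{a1} and~\ref{a2} and condition (G), if $\gamma$ is large enough, then for all $K\ge2$ and all $B$,
\[
Regret_n(\pi_2)\le C\log n\cdot\log(1+K/\log n).
\]
If the supports are not nested, then $Regret_n(\pi_2)\le C\min\{K,\log n\}$.
\end{thm}

The four theorems combine into the following statement.

\begin{cor}\label{cor}
Under Assumptions~\ref{a1} and~\ref{a2}, $\sup_n\cR(n,K)$ is $\Theta(\log K)$ if (G) and (F) hold, and $\Omega(K)$ otherwise. Under (G), the rates in Table~\ref{tab} hold uniformly over $K>\underline K$ and $B\ge1$.
\end{cor}

\section{Proofs}\label{sec:proofs}
\subsection{Tools for the Lower Bounds}
\begin{lem}\label{lem:slack}
Deleting the resources that are not binding increases $\cR(n,K)$ by at most $C$. It leaves $P^*$, $\bar x_j$ and the validity of (G) and (F) unchanged, apart from the removal of zero coordinates.
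\end{lem}

In proving Theorems~\ref{thm:nec} and~\ref{thm:lb} we may therefore assume that $s=0$ and that $\Sigma=\Cov(\xi_1)$ is nonsingular. By \eqref{eq:off}, \eqref{eq:id} and $p^TW_n\ge h(W_n)-|W_n|D(p)$,
\begin{equation}\label{eq:offlow}
R_n^*\ge\sum_{j\le n}r_j\bar x_j+h(W_n)+\min_{p\in\cB}\big\{\cL_{[n]}(p)-|W_n|D(p)\big\}.
\end{equation}

\begin{lem}\label{lem:dual}
Let (G) hold. Split the orders into consecutive stages, each a union of batches. Let $P\ge0$ be a bounded vector function of the orders, and let $P_{(j)}$ be its conditional expectation given the orders up to the end of the stage containing $j$. Then
\[
\cR(n,K)\ge\E[h(W_n)-P^TW_n]-\sum_{j\le n}\E\ell_j(P_{(j)})-C .
\]
\end{lem}
We call the first term on the right the \emph{gain} of $P$, and the sum its \emph{cost}.

\begin{lem}\label{lem:md}
If $|y|\le cT$, then $\PP\{|W_T-y|\le C\sqrt T\}\ge\frac14\exp(-C|y|^2/T)$.
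\end{lem}

\subsection{Proof of Theorem~\ref{thm:nec}}
Fix $K$ and let $n\to\infty$ through its multiples. We may assume that $\cR(n,K)$ stays bounded. Choose policies with $\E[\reg]\le\cR(n,K)+1$, and write $x_j$ for their decisions and $b_n\ge0$ for their leftover. The $o_P$ terms below may depend on $K$, but $c$ and $C$ do not. Define
\[
u=\sum_{j\le n-B}a_j(x_j-\bar x_j),\qquad u'=\sum_{j>n-B}a_j(x_j-\bar x_j),\qquad X=u'-\frac{u}{K-1}=W_n-b_n-\frac{K}{K-1}u.
\]
We show that $\E|X|^2\le CB(\E[\reg]+1)$ and that $\limsup_n\E|X|^2/n\ge c$. These two facts prove the theorem.

\emph{Step 1: low regret requires evenly spread corrections.} Let $G_1(p)$ and $G_2(p)$ be the sums of $\Delta_j(p)^+-\Delta_j(p)x_j$ over the first $K-1$ batches and over the last batch. Let $Y_1,Y_2$ be the corresponding variables $Y_J$. Both functions are nonnegative on $\R^m$. Each is the corresponding $\cL_J$ plus an affine function, with gradient $u$ or $u'$. If $p$ is an offline dual solution, then $\reg=G_1(p)+G_2(p)+p^Tb_n$. For $\theta\in\R^m$, Lemma~\ref{lem:basic}(c) and the smoothness of $\phi$ give
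\[
0\le G_1\Big(p-\frac{\theta}{K-1}\Big)+G_2(p+\theta)\le\reg+\theta^TX+CB|\theta|^2+2(Y_1+Y_2)\sqrt B|\theta|,
\]
because the two terms containing $\nabla\phi(p)$ cancel. The last term is at most $(Y_1+Y_2)^2+B|\theta|^2$. Minimizing over $\theta$ yields $|X|^2\le CB(\reg+(Y_1+Y_2)^2)$, which gives the first fact.

\emph{Step 2: early corrections must be cheap at every optimal price.} Let
\[
\Gamma(p)=\sum_{j\le n-B}\Delta_j(p)(\bar x_j-x_j),\qquad \bar\Gamma=\max_{P^*}\Gamma,\qquad \omega_n(t)=\max_{p\in\cB}\{t\sqrt nD(p)-n\phi(p)\}.
\]
The function $\Gamma$ is $\mathcal F_{K-1}$-measurable, affine with gradient $u$, and nonnegative on $P^*$. The function $\omega_n$ is convex and nondecreasing, with $\omega_n(0)=0$. For fixed $t$, its maximizer has $\phi\le Ct/\sqrt n$ and so approaches $P^*$. Hence $\omega_n(t)=o(\sqrt n)$. For $q\in P^*$,
\[
R_n(\pi)=\sum_{j\le n}r_j\bar x_j+q^TW_n-\sum_{j\le n}\Delta_j(q)(\bar x_j-x_j)-q^Tb_n.
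\]
Combining this with \eqref{eq:offlow} and Lemma~\ref{lem:basic}(d), we get for all $q\in P^*$
\begin{equation}\label{eq:star}
\Gamma(q)+q^Tb_n\le\reg+q^TW_n-h(W_n)+\tfrac12\omega_n\big(2|W_n|/\sqrt n+2\varepsilon_n\big).
\end{equation}
We claim that, along any subsequence,
\begin{equation}\label{eq:claim}
\gamma_n\to\infty\ \text{ and }\ \gamma_n\ge\omega_n(1)\quad\Longrightarrow\quad\bar\Gamma=o_P(\gamma_n).
\end{equation}

Choose $\rho>0$ so that $P^*$ contains the ball of radius $\rho$ about $p^\circ$ in $\cA$. Then $\bar\Gamma\ge\rho|\Pi u|$. Let $\hat u=\Pi u/|\Pi u|$, or $\hat u=0$ if $\Pi u=0$. Choose $\eta\in(0,1]$ with $\eta\diam P^*\le\rho/2$. If $|w+\hat u|\le\eta$ and $q\in P^*$ minimizes $q^Tw$, then $\hat u^T(q'-q)\le\rho/2$ for all $q'\in P^*$. Hence $\Gamma(q)\ge\bar\Gamma/2$.

Fix $\lambda\in(0,1/6]$ and let $A=\{|W_n/(\lambda\sqrt n)+\hat u|\le\eta\}$. On $A\cap\{\varepsilon_n\le\lambda\}$, inequality \eqref{eq:star} at $q=Q(W_n)$ gives
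\[
\bar\Gamma/2\le\reg+\omega_n(6\lambda)/2\le\reg+3\lambda\gamma_n.
\]
Suppose that $\PP\{\bar\Gamma>8\lambda\gamma_n\}$ stays bounded away from zero along a further subsequence. For large $L$, so does the probability of $\{\bar\Gamma>8\lambda\gamma_n,\ |W_{n-B}|\le L\sqrt n\}\in\mathcal F_{K-1}$. On this event, $A$ asks $(W_n-W_{n-B})/\sqrt n$ to lie in a ball of fixed radius with a bounded center. By the central limit theorem, $\PP(A\mid\mathcal F_{K-1})$ is bounded below there. So $\reg\ge\lambda\gamma_n$ with probability bounded away from zero. This contradicts the boundedness of $\E[\reg]$ and proves \eqref{eq:claim}. Taking $\gamma_n=\sqrt n$ gives
\begin{equation}\label{eq:Piu}
\Pi u=o_P(\sqrt n).
\end{equation}

\emph{Step 3: the case where (F) fails.} Take $p^\dagger$ and $O$ from Lemma~\ref{lem:geo}(b), and let $Q=Q(W_n)$. By \eqref{eq:star}, $Q^Tb_n=o_P(\sqrt n)$. Since $b_n^Tp^\dagger\ge0$ and $Q-p^\dagger$ is parallel to $\cA$, \eqref{eq:Piu} gives
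\[
(Q-p^\dagger)^TX\ge h(W_n)-W_n^Tp^\dagger-o_P(\sqrt n).
\]
The event $\{W_n/\sqrt n\in O\}$ has a positive limiting probability that does not depend on $K$. The second fact follows.

\emph{Step 4: the case where (F) holds and (G) fails.} For each $l$ there is $p\in\cB\setminus P^*$ with $\phi(p)\le D(p)^2/l$. Choosing $n$ with $\sqrt n\sim l/(2D(p))$ gives $\omega_n(1)\ge(1-o(1))l/4$. We work along a subsequence on which $\omega_n(1)\to\infty$.

Let $p_n$ attain $\omega_n(1)$, let $\bar p_n$ be its nearest point in $P^*$, and let $D_n=|p_n-\bar p_n|$. Both $n\phi(p_n)$ and $\omega_n(1)$ are at most $\sqrt nD_n$. By \eqref{eq:claim}, $\bar\Gamma=o_P(\sqrt nD_n)$. Since $G_1(p_n)\ge0$, we have $\Gamma(p_n)\ge-\cL_{[n]}(p_n)$. Lemma~\ref{lem:basic}(d) then gives
\[
u^T(p_n-\bar p_n)=\Gamma(p_n)-\Gamma(\bar p_n)\ge-(3/2+o_P(1))\sqrt nD_n.
\]
Let $\nu_n$ be the component of $(p_n-\bar p_n)/D_n$ orthogonal to $\cA$. By Lemma~\ref{lem:geo}(c), $c\le|\nu_n|\le1$. By \eqref{eq:Piu}, $\nu_n^Tu\ge-(3/2+o_P(1))\sqrt n$.

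If $p^\circ(i)=0$, then entry $i$ vanishes on all of $\cA$, so $\nu_n(i)=p_n(i)/D_n\ge0$. Together with \eqref{eq:star} at $p^\circ$, this gives
\[
\nu_n^Tb_n\ge-Cb_n^Tp^\circ\ge-C|\Pi W_n|-o_P(\sqrt n).
\]
Therefore
\[
-\nu_n^TX\ge-\nu_n^TW_n-C|\Pi W_n|-(3+o_P(1))\sqrt n.
\]
The right side is at least $(1-o_P(1))\sqrt n$ when $W_n/\sqrt n$ lies in a small ball about $-5\nu_n/|\nu_n|^2$. The radius is fixed and the center is bounded, independently of $K$. The central limit theorem again gives the second fact.\qed

\subsection{Proof of Theorem~\ref{thm:lb}}
Write $Q=Q(W_n)$. Since $n\ge K>\underline K$, we may take $n$ and $K$ large. In each part, $\epsilon>0$ is a small constant chosen last, and $c,C$ do not depend on it.

\emph{Part (a).} Take the batches as stages. For $j$ in batch $k$, let $\lambda_j=1/((K-k+1)B)$. Then $H:=\sum_j\lambda_j\ge\log K$ and $\sum_{l\le kB}\lambda_l^2\le2\lambda_j$. Let $v=\Sigma^{-1}e$, let $\chi$ be the projection onto $[-1/2,1/2]$, and set
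\[
\theta=\epsilon\sum_j\lambda_jv^T\xi_j,\qquad\Lambda=1-\chi(\theta)+\E\chi(\theta)\ge0,\qquad P=\Lambda Q.
\]
The gain is $\Cov(\chi(\theta),h(W_n))$. By exchangeability, $\Cov(\theta,h(W_n))=\epsilon H\,\E[v^TW_n\,h(W_n)]/n$. For $U\sim N(0,\Sigma)$, the central limit theorem, uniform integrability and Gaussian integration by parts give
\[
\E[v^TW_n\,h(W_n)]/n\to\E[v^TU\,h(U)]=e^T\E[Q(U)]>0.
\]
The limit is positive because $P^*\neq\{0\}$, so that $Q(U)\ne0$ whenever $U<0$.

Let a superscript $(j)$ mean that order $j$ has been resampled. The function $F(\theta)=\theta-\chi(\theta)$ is $1$-Lipschitz and vanishes on $[-1/2,1/2]$. The Doob martingale of $h(W_n)$ has bounded increments. Expanding the covariance in martingale increments and using $\E\theta^2\le C\epsilon^2$, we get
\[
|\Cov(F(\theta),h(W_n))|\le C\sum_j\E|F(\theta)-F(\theta^{(j)})|\le C\epsilon H\,\PP\{|\theta|>1/2\}\le C\epsilon^3H.
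\]
So the gain is at least $(c\epsilon-C\epsilon^3)H$.

For the cost, let $\Lambda_k=\E[\Lambda\mid\mathcal F_k]$ and let $j$ be in batch $k$. By convexity $P_{(j)}\in\Lambda_kP^*$, so
\[
D(P_{(j)})\le C|\Lambda_k-1|\le C\big(|\Lambda_k^{(j)}-1|+\epsilon\lambda_j\big).
\]
The right side is independent of order $j$. Changing order $l$ changes $\Lambda_k$ by at most $C\epsilon\lambda_l$, so the variance of $\Lambda_k$ is at most $C\epsilon^2\lambda_j$. Lemma~\ref{lem:basic}(b) gives $\E\ell_j(P_{(j)})\le C\epsilon^2\lambda_j$. The cost is at most $C\epsilon^2H$, and Lemma~\ref{lem:dual} proves (a).

\emph{Part (b).} For each $q\in V$, fix $w_q$ such that $q$ is the unique minimizer in $h(w)$ whenever $|w-w_q|\le1$. For a small constant $\eta>0$, let $T$ be the least multiple of $B$ that is at least $n/(\eta\log n)$. Then $\kappa=n/T$ satisfies
\[
\tfrac12\min\{K,\eta\log n\}\le\kappa\le\eta\log n,
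\]
so $\kappa$ is large when $\underline K$ is. Use two stages, of which the second has $T$ orders. With $p^\dagger$ and $O$ from Lemma~\ref{lem:geo}(b), set
\[
A=\{W_{n-T}/\sqrt n\in O\},\qquad\theta=\epsilon\kappa/\sqrt n,\qquad P=Q+\theta\one_A(p^\dagger-Q).
\]
Since $\PP(A)\ge c$, the gain is at least $\theta\,\PP(A)(c\sqrt n-C\sqrt T)\ge c\epsilon\kappa$. By Lemma~\ref{lem:basic}(b), the second stage costs at most $CT\theta^2=C\epsilon^2\kappa$.

It remains to show that the first stage costs nothing. Off $A$, the conditional mean of $P$ lies in $P^*$. On $A$, apply Lemma~\ref{lem:md} with $y=\sqrt n\,w_q-W_{n-T}$. For small $\eta$, each vertex equals $Q$ with conditional probability at least $\exp(-C\kappa)/4\ge n^{-1/4}/4$. The point $p^\dagger$ is a fixed affine combination of the vertices, and $\theta=o(n^{-1/4})$. So the conditional mean of $P$ is a convex combination of the vertices on $A$ too. Lemma~\ref{lem:dual} proves (b).

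\emph{Part (c).} By (b), it suffices to prove $\cR(n,K)\ge c\log n\,(\log(K/\log n)-C)$ for $K\ge\log n$. Take distinct vertices with $\supp q'\subseteq\supp q$, and let $\nu=q-q'$. Let $N$ be the least multiple of $B$ that is at least $\sqrt n$. For a small constant $\eta$, let $S$ be the largest integer with $2^SN\le\eta n/\log n$. Then $S\ge\frac13\log_2(K/\log n)-C$, and we may assume $S\ge1$.

End the horizon with $S$ stages of sizes $n_i=2^{S-i}N$, $1\le i\le S$. Let $T\le\eta n/\log n$ be their total size, and let the earlier orders form one initial stage. Let $U_i$ be the sum of the $\xi_j$ in stage $i$. Lemma~\ref{lem:md}, with $y$ a small multiple of $\sqrt{n_i\log n}\,\nu$, gives
\[
\PP\{\nu^TU_i\ge c\sqrt{n_i\log n}\}\ge n^{-1/8}/4.
\]
The law of the orders has no atoms. So this event has a subevent $E_i$, determined by stage $i$, whose probability is exactly $\theta_i=\epsilon\sqrt{\log n/n_i}\le n^{-1/4}\sqrt{\log n}$. Define
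\[
\Lambda_i=\prod_{l\le i}\frac{1-\one_{E_l}}{1-\theta_l},\qquad A=\{|W_{n-T}/\sqrt n-w_q|\le1/2\},\qquad P=\one_{A^c}Q+\one_A(q'+\Lambda_S\nu).
\]
The $\theta_i$ grow geometrically, so the martingale $\Lambda_i$ lies in $[0,1+C\theta_i]$. Because the supports are nested, $P\ge0$.

Off $A$, all conditional means of $P$ lie in $P^*$. On $A$, the conditional mean is $q$ after the initial stage. After stage $i$ it is $q'+\Lambda_i\nu$, which is within $C\theta_i$ of $P^*$. The cost is thus at most $C\sum_in_i\theta_i^2=C\epsilon^2S\log n$.

On $A$, we have $Q=q$ unless $|W_n-W_{n-T}|>\sqrt n/2$. For small $\eta$, Hoeffding's inequality bounds the probability of this exception by $C/n$. Hence the gain is at least
\[
\E[\one_A(1-\Lambda_S)\nu^TW_n]-C=\PP(A)\sum_{i=1}^S\frac{\E[\one_{E_i}\nu^TU_i]}{1-\theta_i}-C\ge c\epsilon S\log n-C.
\]
Lemma~\ref{lem:dual} proves (c).\qed

\subsection{Proof of Theorem~\ref{thm:ub1}}
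The next lemma accounts for the last batch and for orders rejected because a resource has run out. It applies to both algorithms. Let $Y$ denote the variable $Y_J$ of the last batch.

\begin{lem}\label{lem:last}
Let (G) hold, let $x_1,\dots,x_{n-B}$ be the tentative decisions, and put $w=\sum_{j\le n-B}(d_0-a_jx_j)+\sum_{j>n-B}\xi_j$. Almost surely there is $p\in\cB$ such that, for all $q\in P^*$,
\[
\reg\le\sum_{j\le n-B}\Delta_j(q)(\bar x_j-x_j)+(q-p)^Tw-\frac\mu2BD(p)^2+C(1+Y^2).
\]
\end{lem}

We may take $n$ large. Define $w_{I+1}$ by the formula in Algorithm~\ref{alg1}, and let
\[
\psi_i=\dist(w_i,\cZ),\qquad \Gamma_J=\max_{q\in P^*}\sum_{j\in J}\Delta_j(q)(\bar x_j-x_j).
\]
In Lemma~\ref{lem:last}, choose $q$ by Lemma~\ref{lem:geo}(c), with $\sigma$ a point of $\cZ$ nearest to $w_{I+1}$. Then $(q-p)^Tw\le C(\psi_{I+1}+Y\sqrt B)D(p)$, and so
\begin{equation}\label{eq:ub1}
\reg\le\sum_{i\le I}\Gamma_{J_i}+C(1+Y^2+\psi_{I+1}^2/B).
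\end{equation}

\emph{Step 1: the effect of a floor.} Let $p^{\max}(i)=\max_{q\in P^*}q(i)$ and $\kappa=1/(4m)$. Averaging $m$ maximizers gives a point of $P^*$ that is at least $p^{\max}/m$. Suppose that a price $p\ge\kappa p^{\max}$ is applied to a set $J$. Lemma~\ref{lem:geo}(c) gives $q_0\in P^*$ with $q_0\ge\kappa p^{\max}$ and $|q_0-p|\le CD(p)$.

For any $q\in P^*$, the point $(q_0-\kappa q)/(1-\kappa)$ lies in $\cA\cap\R^m_+=P^*$. Since $\Delta_j$ does not change sign on $P^*$, it follows that $|\Delta_j(q)|\le|\Delta_j(q_0)|/\kappa$. Hence $x_j\ne\bar x_j$ implies $|\Delta_j(q)|\le CD(p)$ for every $q\in P^*$, including $p^\circ$. Let $n_J$ be the number of $j\in J$ with $x_j\ne\bar x_j$. The Dvoretzky--Kiefer--Wolfowitz inequality for the variables $|\Delta_j(p^\circ)|$ gives
\begin{equation}\label{eq:flip}
n_J\le C|J|D(p)+Y_J'\sqrt{|J|},\qquad\Gamma_J\le CD(p)\,n_J\le C\big(|J|D(p)^2+(Y_J')^2\big),
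\end{equation}
where each moment of $Y'_J$ is bounded. This holds even if $p$ depends on the orders in $J$.

\emph{Step 2: the first epoch.} Let $\mathcal G_t=\{Z_t\le t^{-1/3}\}$, so that $\PP(\mathcal G_t^c)\le Ct^{-3}$. Let $t$ exceed a large constant and work on $\mathcal G_t$. The level set defining $f_t$ contains $P^*$, and by (G) it lies in $\{D\le Ct^{-1/8}\}$. Therefore $p^{\max}/(2m)\le f_t\le p^{\max}/m$. Compare $\hat p_t$ with the point $q\ge f_t$ given by Lemma~\ref{lem:geo}(c). We get $\phi(\hat p_t)\le CZ_tD(\hat p_t)$, and so
\begin{equation}\label{eq:anchor}
D(\hat p_t)\le CZ_t,\qquad\phi(\hat p_t)\le CZ_t^2.
\end{equation}
The first epoch consists of $O(\log K)$ blocks. Each block $J$ uses some $\hat p_t$ and has at most $t$ orders. Off $\mathcal G_t$, or for small $t$, we use $n_J,\Gamma_J\le Ct$. Then \eqref{eq:flip} and \eqref{eq:anchor} give $\E\Gamma_J\le C$ and $\|n_J\|_6\le C\sqrt t$, where $\|\cdot\|_6$ is the $L^6$ norm. Since $w_2=N_1s+W_{N_1}+\sum_{j\le N_1}a_j(\bar x_j-x_j)$ and $N_1s\in\cZ$, summing over the blocks gives
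\[
\E\Gamma_{J_1}\le C\log K,\qquad\|\psi_2\|_6\le C\sqrt n.
\]

\emph{Step 3: a later epoch.} Write $\hat p=\hat p_{N_1}$ and $Z=Z_{N_1}$. We work on $\mathcal G_{N_1}$, whose complement contributes $O(1)$ to the expected regret. Write $p_i=(\hat p+y)/2$ with $y\in\cB$. Note that $p_i\ge\kappa p^{\max}$, so \eqref{eq:flip} applies.

Let $\sigma\in\cZ$ be nearest to $w_i$. Take $q\in P^*$ with $\sigma^Tq\le\sigma^Ty$ and $|q-y|\le CD(y)$. Comparing $p_i$ with the feasible point $(\hat p+q)/2$ and using convexity, we get
\[
\mu D(p_i)^2\le\phi(p_i)\le\phi(\hat p)/2+C(Z+\psi_i/N_i)D(y).
\]
Also $D(y)\le C\dist(2p_i-\hat p,\cA)\le C(D(p_i)+D(\hat p))$. With \eqref{eq:anchor}, these inequalities give
\begin{equation}\label{eq:Dpi}
D(p_i)+D(y)\le C(Z+\psi_i/N_i).
\end{equation}

Suppose that $Z+\psi_i/N_i\le\delta$, for a small constant $\delta$. Each point of $P^*$ is at least $q'/|V|$ for some vertex $q'$. So \eqref{eq:Dpi} implies that $y<Me$ and that $y$ is positive on the support of some vertex. By the optimality of $p_i$, there is a subgradient $v\in\partial\hat g_{N_1}(p_i)$ such that $\sigma'=w_i+N_iv$ satisfies $\sigma'\ge0$ and $y^T\sigma'=0$. Hence $\sigma'\in\cZ$. By Lemma~\ref{lem:basic}(c), $|v-\nabla g(p_i)|\le Z$, and so
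\[
\psi_{i+1}\le|w_{i+1}-\sigma'|\le N_iZ+Y_{J_i}\sqrt{N_i}=:\bar\psi_{i+1}.
\]

\emph{Step 4: summation.} Put $\bar\psi_2=\psi_2$. For all $i\ge2$ we have $\bar\psi_i\le CT_i$ and $\|\bar\psi_i\|_6\le C\sqrt{T_i}$. Call epoch $i\ge2$ bad if $Z+\bar\psi_i/N_i>\delta$. This has probability at most $CT_i^{-3}$. By induction, $\psi_i\le\bar\psi_i$ whenever no earlier epoch is bad.

By \eqref{eq:flip} and \eqref{eq:Dpi}, each epoch $i\ge2$ before the first bad one contributes $O(1)$ to the expectation of \eqref{eq:ub1}. So does $\psi_{I+1}^2/B$ when no epoch is bad. If $i$ is the first bad epoch, then $\sum_{l\ge i}\Gamma_{J_l}$ and $\psi_{I+1}$ are at most $CT_i$. These cases contribute at most $C\sum_iT_i^2T_i^{-3}\le C$. The total is $O(\log K)$.\qed

\subsection{Proof of Theorem~\ref{thm:ub2}}
If $K\le\log n$, every $u_i$ is zero, so $x_j=\bar x_j$ and $w=(n-B)s+W_n$ in Lemma~\ref{lem:last}. Taking $q$ nearest to $p$ bounds the expected regret by $C(1+\E|W_n|^2/B)\le CK$, as required.

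Now let $K>\log n$, with $n$ large. For the analysis, add $\sum_{j>n-B}\xi_j$ to $\zeta_I$, and hence to $w_{I+1}$. Let $i_0\le I+1$ be the first index with $T_{i_0}\le n/\log n$. Let $i_1$ be the epoch in which a vertex is locked, with $i_1=\infty$ if there is none. Define $u_{I+1}$ by the rule for a locked vertex if $i_1\le I$, and set $u_{I+1}=w_{I+1}$ otherwise. Put $\mathcal U=\sum_{i\le I+1}\E|u_i|^2/T_i$.

\emph{Step 1: one vertex is optimal for every correction.} By Hoeffding's inequality, there is $C_0$ such that the event $\mathcal E=\{|\zeta_i|\le C_0\sqrt{T_i\log n}\text{ for all }i\le I\}$ has probability at least $1-C/n$. We claim that on $\mathcal E$, for large $\gamma$, some $q\in V$ satisfies
\begin{equation}\label{eq:cons}
q^Tu_i=h(u_i)\ \ (i\le I+1),\qquad w_{I+1}-u_{I+1}\ge0,\qquad q^T(w_{I+1}-u_{I+1})=0.
\end{equation}
Consider an epoch that uses \eqref{eq:safe}. Every vertex in $V_i$ minimizes $q^Tu_i$. For $q\notin V_i$,
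\[
(q-q_{i+1})^Tw_{i+1}\ge(q-q_i)^Tw_{i+1}\ge\delta_i-C|\zeta_i|>\delta_{i+1},
\]
since $\delta_{i+1}\le\sqrt{2/3}\,\delta_i$. Thus $V_{i+1}\subseteq V_i$. If $i_1=\infty$, then $q=q_{I+1}$ satisfies \eqref{eq:cons}. Otherwise take the locked vertex $q$. It lies in $V_i$ for $i_0\le i\le i_1$, and by \eqref{eq:alpha} it minimizes $q^Tu_i$ for $i\ge i_1$. Moreover,
\[
w_{I+1}-u_{I+1}=\Big(\alpha\delta_{i_1}-\alpha^{-1}\sum_{l=i_1}^I|\zeta_l|\Big)z_q,
\]
and the coefficient is nonnegative on $\mathcal E$ for large $\gamma$. This proves the claim.

\emph{Step 2: the regret is at most $C(1+\mathcal U)$.} Let $\sigma_i=u_i+N_i\nabla g(p_i)$. The optimality of $p_i$ gives $\sigma_i^T(p-p_i)\ge0$ on $\cB$. For $q\in P^*$, define
\[
\Gamma_i(q)=\sum_{j\in J_i}\Delta_j(q)(\bar x_j-x_j)+\sigma_i^T(q-p_i)\ge0.
\]
Given the earlier epochs, each term of the sum has mean $g(q)-g(p_i)-\nabla g(p_i)^T(q-p_i)$. So $\Gamma_i(q)$ has conditional mean $u_i^T(q-p_i)-N_i\phi(p_i)$. If $q^Tu_i=h(u_i)$, this is at most $|u_i|D(p_i)-\mu N_iD(p_i)^2\le C|u_i|^2/T_i$. Therefore
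\[
\Gamma:=\sum_{i\le I}\sum_{q\in V}\Gamma_i(q)\one\{q^Tu_i=h(u_i)\}\quad\text{satisfies}\quad\E\Gamma\le C\mathcal U.
\]
In Lemma~\ref{lem:last}, $w=w_{I+1}+\sum_i\sigma_i$ and $(q-p)^T\sigma_i\le(q-p_i)^T\sigma_i$. For the vertex in \eqref{eq:cons},
\[
(q-p)^Tw_{I+1}\le(q-p)^Tu_{I+1}\le|u_{I+1}|D(p).
\]
Hence $\reg\le\Gamma+C(1+Y^2+|u_{I+1}|^2/B)$ on $\mathcal E$. Off $\mathcal E$, we use $\reg\le n\bar r$.

\emph{Step 3: the size of the corrections.} The system \eqref{eq:safe} is solved by $0$, and $w_i$ violates each inequality by at most $\delta_i$. Hoffman's bound gives $|w_i-u_i|\le C\delta_i$ in the epochs that use it. The same bound holds in epoch $i_1$. Hence $|u_i|\le C\delta_{i-1}+|\zeta_{i-1}|$ for $i_0<i\le i_1$, and $|u_i|\le C|\zeta_{i-1}|$ for $i>i_1$. Also $\E|\zeta_i|^2\le CT_i$, $\E|u_{i_0}|^2\le Cn$ and $T_{i_0}\ge n/(2\log n)$. Since $I\le C\log n$,
\begin{equation}\label{eq:U}
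\mathcal U\le C\log n\,\Big(1+\sum_{i=i_0}^I\PP\{i_1>i\}\Big).
\end{equation}
The sum has $O(1+\log(K/\log n))$ terms. This proves the first bound, and it shows that $\E\Gamma\le C\log^2n$.

\emph{Step 4: supports that are not nested.} Let $i_0\le i\le I$. On $\mathcal E\cap\{i_1>i\}$ there are distinct $q,q'\in V_i$. By Step~1, both are minimizers for every $u_l$ with $l<i$. The definitions give
\[
(q-q')^Tw_i=(q-q')^TW_{n-T_i}-\sum_{l<i}\big(\Gamma_l(q)-\Gamma_l(q')\big),
\]
so $|(q-q')^TW_{n-T_i}|\le\delta_i+\Gamma$. By Assumption~\ref{a2}, $(q-q')^T\xi_1$ has positive variance. Markov's inequality gives $\PP\{\Gamma>\log^3n\}\le C/\log n$. The Berry--Esseen theorem and a union bound over pairs of vertices then give
\[
\PP\{i_1>i\}\le C\frac{\delta_i+\log^3n}{\sqrt n}+\frac{C}{\log n}.
\]
Since $\sum_{i\ge i_0}\delta_i\le C\sqrt n$, the sum in \eqref{eq:U} is bounded. Hence $\mathcal U\le C\log n$.\qed

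\section{Examples and Discussions}\label{sec:ex}
\subsection{Network Revenue Management}
Condition (G) holds at every capacity in the model of \citet{JMZ} when the densities are also bounded above.

\begin{prop}\label{prop}
Let Assumption~\ref{a1} hold and let $a_1$ take finitely many values. Suppose each conditional reward density is bounded away from zero on its support, which is a finite union of intervals. Then (G) holds for every $d_0$.
\end{prop}
\begin{proof}
For each value $a$, let $I_a$ be the closed interval of thresholds $y$ such that $\one\{r_1>y\}=\bar x_1$ almost surely given $a_1=a$. Then $P^*=\{p\ge0:s^Tp=0,\ a^Tp\in I_a\text{ for all }a\}$. The density is bounded below just outside each finite endpoint of $I_a$. So $\phi(p)\ge s^Tp+c\sum_a\dist(a^Tp,I_a)^2$ on $\cB$, and Hoffman's bound gives (G).
\end{proof}

One small network exhibits all three rates. It has three flight legs and four equally likely itineraries. Each of three local itineraries uses one seat on one leg and has a reward uniform on $[\rho,\rho+1]$, where $\rho\ge1/3$. The through itinerary uses one seat on every leg and has a reward uniform on $[0,2]$. Let $d_0=(3/8)e$. The fluid solution accepts all local orders and half of the through orders. Assumption~\ref{a2} holds, and
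\[
P^*=\{p\ge0:e^Tp=1,\ p\le\rho e\}.
\]
\begin{itemize}
\item If $\rho=1/3$ or $\rho\ge1$, then $P^*$ is a point or the whole simplex. The regret is $\Theta(\log K)$, although the Hessian assumption of \citet{XGY} fails in both cases.
\item If $\rho=1/2$, the vertices are the permutations of $(1/2,1/2,0)$. Condition (F) fails and the supports are not nested. The regret is $\Theta(\min\{K,\log n\})$.
\item For every other $\rho\in(1/3,1)$, two vertices have the same support. The regret is $\Theta(\log n\cdot\log(1+K/\log n))$.
\end{itemize}

\subsection{A Single Resource}
For $m=1$, condition (F) means that the optimal price is unique, and an interval of optimal prices always has nested supports. Only the first and third rates occur under (G). Uniqueness alone is not sufficient. For $a_1=1$, $d_0=1/2$ and reward density $|r-1|$ on $[0,2]$, we have $\phi(p)=|p-1|^3/6$ near $1$, so Theorem~\ref{thm:nec} applies.

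The third rate does not need a gap inside the support. Let $a_1$ be uniform on $[1,2]$, let $r_1/a_1$ be independent of $a_1$ and uniform on $[1/2,2]$, and let $d_0=3/2$. Then $P^*=[0,1/2]$ and (G) holds, so the unbatched regret is $\Theta(\log^2n)$. This is Example~2 of \citet{Zb} at its critical capacity. The upper bound proved there is thus tight, and the $O(\log n)$ refinement suggested in a footnote of that paper is not available at this capacity.

\subsection{Selection of $K$ and the Remaining Assumptions}
Suppose the regret must stay below a level $L$ at every scale $n$. Under (G) and (F), the number of batches can be exponential in $L$, so an exponentially small fraction of the orders needs to wait. If (F) fails, the number of batches must be $O(L)$. If (G) holds, (F) fails and $K\le\log n$, then $\pi_2$ can use one fixed price until the last batch and still has optimal order. Re-solving in the intermediate batches then gains at most a constant factor.

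Assumption~\ref{a2} cannot be dropped from the lower bounds. If $a_1=d_0=1$ and $r_1$ is uniform on $[1,2]$, then $P^*=[0,1]$ violates (F), yet accepting every order has zero regret. The density assumption cannot be dropped either, in view of the bounds of \citet{XMX} for finite supports.

\section{Conclusion}\label{sec:con}
Under Assumptions~\ref{a1} and~\ref{a2}, the horizon-free $\Theta(\log K)$ rate holds exactly when the dual grows quadratically and its optimal set is an affine slice of the orthant. Positive prices, a unique price, a Hessian and linearly independent consumption vectors are all unnecessary. Under quadratic growth, the optimal regret takes one of three forms, determined by the polytope of optimal prices.

Three questions remain open. When (G) fails we prove only the $\Omega(K)$ bound, and we do not determine when the regret is finite uniformly in $n$. When (F) fails, our matching algorithm needs the distribution, and the cost of learning it is unknown. Finally, we have not treated Poisson arrivals.

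\appendix
\section{Proofs of the Lemmas}
\subsection{Proof of Lemma~\ref{lem:basic}}
(a) For $q\in P^*$, the function $g$ is constant on the segment $[p^\circ,q]$. So the convex function $\Delta_j(\cdot)^+$ is almost surely affine there. Since $\Delta_j(p^\circ)$ and $\Delta_j(q)$ are almost surely nonzero, they have the same sign. Thus $\nabla g(q)=s$, and optimality gives $s^Tq=0$. A countable dense subset of $P^*$ and continuity give the statement for all $q$ at once. The last claim follows from \eqref{eq:id}.

(b) Let $[y_-,y_+]=\{a_1^Tq:q\in P^*\}$. By (a), either $\bar x_1=1$ and $r_1\ge y_+$, or $\bar x_1=0$ and $r_1\le y_-$. The supremum is at most $|a_1|\delta$, and it vanishes unless $r_1$ is within $|a_1|\delta$ of $y_-$ or $y_+$. That event has probability at most $C\delta$.

(c) The functions $(r,a)\mapsto a(i)\one\{r>a^Tp\}$ form a bounded, measurable VC-subgraph class. For such a class, each moment of the supremum of the empirical process is bounded uniformly in the sample size, and the process is asymptotically equicontinuous in $L^2$ \citep[Theorems 2.5.2, 2.6.7 and 2.14.1]{VW}. This gives the moment bound. Taking $p=p^\circ$ bounds $\sum_J\xi_j$. The Lipschitz bounds follow from \eqref{eq:id} and
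\[
\Delta_j(p+v)^+-\Delta_j(p)^+=-\int_0^1a_j^Tv\,\one\{\Delta_j(p+tv)>0\}\,dt.
\]

(d) Let $\delta_n=\max\{D(p):p\in\cB,\ \phi(p)\le n^{-1/4}\}$, which tends to zero. On $\{D\le\delta_n\}$, the functions $a_1(\bar x_1-\one\{\Delta_1(p)>0\})$ have $L^2$ norm $O(\sqrt{\delta_n})$. Integrate along the segment from the nearest point of $P^*$ to $p$. Equicontinuity gives $|\cL_{[n]}-n\phi|\le o_P(\sqrt n)D$ uniformly on this set. Elsewhere in $\cB$ we have $n\phi>n^{3/4}$, so (c) gives $|\cL_{[n]}-n\phi|\le n\phi/2$ with probability tending to one. On the exceptional event, take $\varepsilon_n=2Y_{[n]}$.\qed

\subsection{Proof of Lemma~\ref{lem:geo}}
(a) Assume $\dim\cA\ge1$. The gauge of $P^*$ about $p^\circ$ is convex on $\cA$, so it is differentiable almost everywhere. Let $p\in(\cA\cap\cB)\setminus P^*$ be a point of differentiability. The segment $[p^\circ,p]$ leaves $P^*$ at a point $q$ where $P^*$ has a unique outward unit normal $\nu$ parallel to $\cA$. Put $\kappa=\nu^T(p-q)>0$ and $p_t=q+t(p-q)$. By (G), $\phi(p_t)\ge\mu\kappa^2t^2$ for $0<t\le1$.

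On the other hand, $s^Tp_t=0$ and $\E[\ell_1(p_t)\mid a_1]\le\beta t^2(a_1^T(p-q))^2/2$. This bound is zero if $\Pi a_1=0$. If $\Pi a_1$ is not a multiple of $\nu$, then $a_1^Tq$ lies in the interior of the interval $[y_-,y_+]$ defined above, so $\ell_1(p_t)=0$ for small $t$. Dominated convergence gives
\[
\mu\kappa^2\le\limsup_{t\downarrow0}\phi(p_t)/t^2\le C\kappa^2\,\PP\{\Pi a_1\in\R\nu\setminus\{0\}\}.
\]
These events are disjoint for distinct lines $\R\nu$, so only finitely many normals occur. Intersect $\cA\cap\cB$ with the corresponding supporting half-spaces. The result is a polytope that contains $P^*$ and differs from it by a null subset of $\cA$. Both sets are closed and convex with nonempty interior in $\cA$, so they are equal.

(b) Take $p^\dagger\in(\cA\cap\R^m_+)\setminus P^*$, and let $q$ be its nearest point in $P^*$. At $w=q-p^\dagger$ we have $h(w)-w^Tp^\dagger=|w|^2>0$. Continuity gives the ball.

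(c) Apply Hoffman's bound to the system $q\in\cA$, $q\ge0$. For the second claim, add the inequalities $q\ge f$. For the third, add $q(i)\le p(i)$ for $i\in\supp\sigma$. The latter system is feasible because some optimal price vanishes on $\supp\sigma$. In each case $p$ violates only the equations of $\cA$, and only finitely many matrices occur.\qed

\subsection{Proof of Lemma~\ref{lem:slack}}
The new dual is the restriction of $g$ to the prices supported on binding resources. This subspace contains $P^*$, so $P^*$, $\bar x_j$ and (F) are unchanged, and (G) passes to the restriction. Conversely, let $p'$ be obtained from $p\in\cB$ by setting its nonbinding entries to zero. Since $\phi(p)\ge s^Tp\ge c|p-p'|$, we have $\phi(p')\le C\phi(p)$. So (G) for the restriction gives $D(p)^2\le2D(p')^2+2|p-p'|^2\le C\phi(p)$.

Deleting constraints cannot lower the optimal online reward. It remains to show that $\E R_n^*$ rises by at most $C$. An offline dual solution $p\in\cB$ has $\phi(p)\le CZ_n$. If $Z_n$ is below a small constant, then $p$ is close to $P^*$, and $\partial_ig(p)\ge s(i)/2>Z_n$ for each nonbinding $i$. This forces $p(i)=0$, so the two offline values agree. The exceptional event has probability at most $C/n$, and on it the values differ by at most $n\bar r$.\qed

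\subsection{Proof of Lemma~\ref{lem:dual}}
By \eqref{eq:offlow}, Lemma~\ref{lem:basic}(c) and (G), $\E R_n^*\ge ng^*+\E h(W_n)-C$. For a feasible policy, $a_jx_j^\pi$ is known at the end of the stage containing $j$. Adding $P^T(b_0-\sum_ja_jx_j^\pi)\ge0$ to its reward and using \eqref{eq:id}, we get
\[
\E R_n(\pi)\le\sum_j\E\big[d_0^TP_{(j)}+\Delta_j(P_{(j)})x_j^\pi\big]\le ng^*+\E[P^TW_n]+\sum_j\E\ell_j(P_{(j)}).
\]
Subtracting the two bounds proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:md}}
For $|y|\le cT$, the product $\Lambda=\prod_{j\le T}(1+\xi_j^T\Sigma^{-1}y/T)$ is a probability density. Under it the $\xi_j$ are independent and bounded, with mean $y/T$. By Chebyshev's inequality, the event $A=\{|W_T-y|\le C\sqrt T\}$ has $\E[\Lambda\one_A]\ge1/2$. Also $\E\Lambda^2\le\exp(y^T\Sigma^{-1}y/T)$. The Cauchy--Schwarz inequality gives the claim.\qed

\subsection{Proof of Lemma~\ref{lem:last}}
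Let $b=b_0-\sum_{j\le n-B}a_jx_j$, with positive and negative parts $b^+$ and $b^-$. Suppose a tentatively accepted order is blocked by resource $i$. It requests at least $\underline a$ of that resource, and the tentative use up to and including it exceeds $b_0(i)$. So there are at most $1+b^-(i)/\underline a$ such orders. Blocking therefore loses at most $m\bar r+Me^Tb^-$.

At least $b^+$ remains for the last batch, and rounding loses at most $m\bar r$. The dual of the last batch with budget $b^+$ has a solution $p\in\cB$ with $p(i)=M$ whenever $b^+(i)=0$. Then $p^Tb^+-Me^Tb^-=p^Tb$, and \eqref{eq:id} gives
\[
R_n(\pi)\ge\sum_{j\le n-B}r_jx_j+\sum_{j>n-B}\big(r_j\bar x_j+\ell_j(p)\big)+p^Tw-2m\bar r.
\]
Evaluating \eqref{eq:off} at $q\in P^*$ gives
\[
R_n^*\le\sum_{j\le n-B}\big(r_jx_j+\Delta_j(q)(\bar x_j-x_j)\big)+\sum_{j>n-B}r_j\bar x_j+q^Tw.
\]
Finally, Lemma~\ref{lem:basic}(c) and (G) give $\sum_{j>n-B}\ell_j(p)\ge\mu BD(p)^2-2Y\sqrt BD(p)\ge\frac\mu2BD(p)^2-CY^2$.\qed

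\subsection{Comparison with the Assumptions of \citet{XGY}}
Suppose $g$ has a minimizer $p^*>0$ and a continuous, positive definite Hessian near it. Then $P^*=\{p^*\}$, so (F) holds. Condition (G) holds near $p^*$ and extends to $\cB$ by convexity.

If $\bar x_1=1$ almost surely, then $g$ would be affine on $\{p\le p^*\}$. So $\bar x_1=0$ with positive probability. If $v^Ta_1\bar x_1$ is almost surely constant, the constant is therefore zero. Every order accepted at a price $p\ge p^*$ has $\bar x_1=1$, so $v^T\nabla g$ is constant on $\{p\ge p^*\}$. Positive definiteness forces $v=0$, and Assumption~\ref{a2} holds.

\end{document}
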